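\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Mod}[1]{\llbracket #1\rrbracket}
\newcommand{\Th}{\operatorname{Th}}
\newcommand{\Cl}{\operatorname{Cl}}
\newcommand{\Bel}{\operatorname{Bel}}

\begin{document}
\title{Iterated Belief Contraction Needs Disjunction:\\
Dichotomies for Local Postulates in Propositional Fragments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In classical logic, the Darwiche--Pearl conditions on plausibility orders and their counterparts for contraction are characterised by postulates about conditional beliefs. We determine in which propositional fragments such a characterisation exists. Fragments are closed under conjunction and under substitution of atoms and constants, and signatures are finite. We admit all \emph{local} postulates: an instance may inspect the beliefs along $k$ arbitrarily long sequences of changes and up to $k$ steps away from them, where $k$ does not depend on the signature.

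We prove that iterated contraction has a local characterisation if and only if the fragment is closed under disjunction. Among fragments containing all literals this leaves only classical logic. Among the same fragments, iterated revision has a local characterisation if and only if equivalence and exclusive or of two atoms are expressible. Hence Horn logic admits neither characterisation, while Krom and affine logic admit one for revision only. Finally, deciding whether a table of beliefs given by a circuit conforms to the contraction conditions is NEXP-complete for Horn and Krom logic, whereas for classical logic it is in the polynomial hierarchy.
\end{abstract}

\section{Introduction}

The theory of iterated belief change describes an agent in two ways: by her plausibility order on worlds, and by the beliefs she would hold after a change. Darwiche and Pearl \cite{DP} showed that four conditions on how revision moves worlds are equivalent to four postulates about conditional beliefs. Chopra, Ghose, Meyer and Wong \cite{CGMW} gave the corresponding conditions for contraction, and Konieczny and Pino P\'erez \cite{KPP} characterised them without reference to revision. Sauerwald, Kern-Isberner and Beierle \cite{SKB} then found postulates in terms of \emph{contractionals}, the conditionals for contraction studied by Bochman \cite{Bochman}. They stress that their postulates make less use of disjunctive beliefs, and they name the translation to other formalisms as a reason to want this. They also point out that results are hard to carry over between iterated revision and iterated contraction (see also \cite{BC}).

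For a single change, the translation to other formalisms is well developed. Delgrande and Peppas \cite{DelP} characterised Horn revision by adding an infinite acyclicity scheme to the AGM postulates \cite{AGM}. Delgrande, Peppas and Woltran \cite{DPW} extended this to very general logics and showed that the Darwiche--Pearl postulates are compatible with their approach. Falakh, Rudolph and Sauerwald \cite{FRS} determined the logics in which the scheme is redundant; those with disjunction are among them. Tur\'an and Yaggie \cite{TY} gave a formal notion of characterisability, and they proved that in Horn logic the scheme cannot be replaced by finitely many postulates \cite{YT}. Model-based Horn contraction is studied in \cite{ZP}, and revision within fragments in \cite{CPPW}. This work suggests that iteration could be handled in the same way, by translating the iteration postulates and adding a suitable scheme.

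In this article we show that no local scheme achieves this, except in fragments which we identify exactly. Without disjunction, part of the plausibility order can stay invisible through many contractions and surface later. The semantic conditions require that this part is preserved, and a local postulate cannot check that it is.

For fragments closed under conjunction and under substitution of atoms and constants, the contributions are:
\begin{itemize}
\item Iterated contraction is characterised by local postulates exactly in the fragments with disjunction (Theorem~\ref{thm:contraction}).
\item If all literals are available, iterated revision is characterised by local postulates exactly when $b\leftrightarrow c$ and $b\oplus c$ are expressible (Theorem~\ref{thm:revision}).
\item In Krom and affine logic, no translation with bounded delay reduces the contraction conditions to the revision conditions (Corollary~\ref{cor:transfer}).
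\item For tables of beliefs given by circuits, checking the contraction conditions is NEXP-complete in Horn and Krom logic (Theorem~\ref{thm:nexp}).
\end{itemize}
Table~\ref{tab:overview} lists the main cases. The substance of both dichotomies is the impossibility half. It uses a long cycle whose proper parts are all consistent, a device that goes back at least to Scott and Suppes \cite{SS}. The new step is to hide that cycle from every formula of the fragment over many changes.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Fragment & Iterated revision & Iterated contraction\\
\midrule
classical logic & yes \cite{DP} & yes \cite{KPP,SKB}\\
Krom, affine, $j$-CNF for fixed $j\geq 3$ & yes & no\\
Horn, dual Horn, conjunctions of literals & no & no\\
\bottomrule
\end{tabular}
\caption{Existence of a characterisation by local postulates.}
\label{tab:overview}
\end{table}

Section~\ref{sec:background} fixes the framework, and Section~\ref{sec:local} introduces local postulates and masked worlds. Sections~\ref{sec:contraction} and~\ref{sec:revision} prove the two dichotomies. Section~\ref{sec:complexity} treats complexity, and Section~\ref{sec:conclusion} states what remains open.

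\section{Formal Background}
\label{sec:background}

\subsection{Propositional Fragments}

We identify logically equivalent formulas. A \emph{fragment} $\Lang$ is a set of propositional formulas, over a countably infinite supply of atoms, that contains $\top$ and $\bot$ and is closed under conjunction and under substituting atoms, $\top$ or $\bot$ for atoms. All entries of Table~\ref{tab:overview} are fragments. Krom logic is $2$-CNF, and affine formulas are conjunctions of parity equations.

For a finite signature $\Sigma$, let $\Lang_\Sigma$ be the set of formulas of $\Lang$ over $\Sigma$, let $\Omega$ be the set of worlds, and let $\Mod{\alpha}$ be the set of models of $\alpha$. For $S\subseteq\Omega$ put
\[
\Th(S)=\{\gamma\in\Lang_\Sigma\mid S\subseteq\Mod{\gamma}\},\qquad \Cl(S)=\Mod{\Th(S)}.
\]
The set $S$ is \emph{definable} if $\Cl(S)=S$. A \emph{belief set} is a set of the form $\Th(S)$. For a total preorder $\leq$ we write $<$ for its strict part and $\min(S,\leq)$ for the set of least elements of $S$. We often give a total preorder by listing its layers from the bottom up, ignoring empty ones.

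\subsection{Epistemic States and Behaviours}

A \emph{history} is a finite sequence of formulas from $\Lang_\Sigma$, called \emph{inputs}. For revision, inputs are required to be consistent. The empty history is $\varepsilon$, and juxtaposition denotes concatenation. A \emph{behaviour} over $\Sigma$ is a map $B$ from histories to belief sets. An epistemic state $\Psi$ and a change operator $\circ$ determine the behaviour
\[
B(\alpha_1\dots\alpha_n)=\Bel(\Psi\circ\alpha_1\circ\dots\circ\alpha_n).
\]
Every behaviour arises in this way, with the histories serving as states. The semantic conditions for revision and contraction have a common form.

\begin{definition}[Promotion]
Let $\leq$ and $\leq'$ be total preorders on the same set, and let $U$ be a subset of it. Then $\leq'$ is a \emph{$U$-promotion} of $\leq$ if:
\begin{description}
\item[\normalfont(P1)] $\leq$ and $\leq'$ agree on $U$, and they agree on the complement of $U$;
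\item[\normalfont(P2)] for $x\in U$ and $z\notin U$, $x\leq z$ implies $x\leq' z$, and $x<z$ implies $x<'z$.
\end{description}
\end{definition}

\subsection{Iterated Revision}

A behaviour $B$ is \emph{$*$-representable} if there are total preorders $\leq_\sigma$ on $\Omega$ such that for all $\sigma$ and $\alpha$:
\begin{description}
\item[\normalfont(F)] $B(\sigma)=\Th(\min(\Omega,\leq_\sigma))$;
\item[\normalfont($*$1)] $\min(\Omega,\leq_{\sigma\alpha})=\min(\Mod{\alpha},\leq_\sigma)$;
\item[\normalfont($*$2)] $\leq_{\sigma\alpha}$ is a $\Mod{\alpha}$-promotion of $\leq_\sigma$.
\end{description}
Condition ($*$2) is the conjunction of the four conditions of Darwiche and Pearl \cite{DP}. \emph{Natural revision} \cite{Boutilier} makes $\min(\Mod{\alpha},\leq)$ a new bottom layer and changes nothing else. It satisfies ($*$1) and ($*$2).

\subsection{Iterated Contraction}

A behaviour $B$ is \emph{$\div$-representable} if there are total preorders $\leq_\sigma$ satisfying (F) and:
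\begin{description}
\item[\normalfont($\div$1)] $\min(\Omega,\leq_{\sigma\alpha})=\min(\Omega,\leq_\sigma)\cup\min(\Mod{\neg\alpha},\leq_\sigma)$;
\item[\normalfont($\div$2)] $\leq_{\sigma\alpha}$ is a $\Mod{\neg\alpha}$-promotion of $\leq_\sigma$.
\end{description}
Condition ($\div$2) is the conjunction of (CR8)--(CR11) in \cite{SKB}. By Theorem~1 of that paper, in classical logic these are exactly the behaviours of states with consistent beliefs under operators that satisfy its postulates (C1)--(C11).

\emph{Natural contraction} \cite{NGO} adds $\min(\Mod{\neg\alpha},\leq)$ to the bottom layer and changes nothing else. It satisfies ($\div$1) and ($\div$2), so it can be used to extend a representation to further histories. Consequently, the $\div$-representable behaviours of a fragment are the restrictions of the classical ones to the inputs and beliefs of the fragment.

In a fragment one may instead insist that the bottom layer is all of $\Mod{B(\sigma)}$, closing it after every step as in \cite{ZP}. Then ($\div$2) has to be relaxed.

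\begin{example}
In Horn logic, let $b\overline{c}$ be the only model of the beliefs, and contract by $c\to b$. This adds $\overline{b}c$, and closure adds $\overline{b}\overline{c}$. The two models $b\overline{c}$ and $\overline{b}\overline{c}$ of the input become tied, against (P1).
\end{example}

To cover both conventions, we call $B$ \emph{weakly representable} if there are total preorders $\leq_\sigma$ with:
\begin{description}
\item[\normalfont(W1)] $B(\sigma\alpha)=B(\sigma)\cap\Th(\min(\Mod{\neg\alpha},\leq_\sigma))$;
\item[\normalfont(W2)] ($\div$2) holds after restricting both preorders to $\Omega\setminus\Mod{B(\sigma\alpha)}$.
\end{description}
Every $\div$-representation satisfies (W1) and (W2), and it still does so after each $\Mod{B(\sigma)}$ is made the bottom layer of $\leq_\sigma$.

Finally, an input $\alpha$ is \emph{idle} at $\sigma$ if $\alpha\equiv\top$ or $\alpha\notin B(\sigma)$, and \emph{effective} otherwise. A behaviour is \emph{inert} if $B(\sigma\alpha\tau)=B(\sigma\tau)$ whenever $\alpha$ is idle at $\sigma$. Our counterexamples for contraction will be inert, so they do not rely on contractions that remove no belief.

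\section{Conditionals and Local Postulates}
\label{sec:local}

\subsection{Nested Conditionals and Locality}

A state $\Psi$ accepts the contractional $[\,\gamma\,|\,\alpha\,]$ if $\gamma\in\Bel(\Psi\div\alpha)$. A contraction behaviour thus records which nested contractionals $[\dots[\,\gamma\,|\,\alpha_n\,]\dots|\,\alpha_1\,]$ are accepted, and a revision behaviour does the same for Ramsey test conditionals. We place no restriction on the syntax of postulates. We only limit which of these conditionals a single instance may inspect.

\begin{definition}[Local Postulates]
For $k\geq1$ and histories $\sigma_1,\dots,\sigma_k$ let
\[
N_k(\sigma_1,\dots,\sigma_k)=\{\rho\tau\mid \rho\text{ is a prefix of some }\sigma_i\text{ and }|\tau|\leq k\}.
\]
A \emph{postulate of order $k$} is any family of conditions, each of which concerns the behaviours over one signature and depends only on their values on one set $N_k(\sigma_1,\dots,\sigma_k)$. A class of behaviours, over all finite signatures, is \emph{$k$-local} if it is defined by postulates of order $k$. It is \emph{local} if it is $k$-local for some $k$.
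\end{definition}

Equivalently, a class is $k$-local if it contains every $B$ that agrees, on each set $N_k(\sigma_1,\dots,\sigma_k)$, with some member of the class over the same signature. We use the definition in this form.

\begin{example}
The iteration postulates of \cite{DP,KPP,SKB} have order $2$. The whole infinite acyclicity scheme of \cite{DelP,DPW} has order $1$. Postulates that compare a fixed number of arbitrarily long input sequences, like those of Lehmann \cite{Lehmann}, have finite order too.
\end{example}

For either kind of change, call $B$ \emph{two-step representable} if for every $\sigma$ there is a representable $B'$ with $B'(\tau)=B(\sigma\tau)$ for all $|\tau|\leq2$. This is a postulate of order $2$ which all representable behaviours satisfy. If it implies representability, then the representable behaviours form a $2$-local class.

\subsection{Masked Worlds}

\begin{definition}[Masking Pair]
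A \emph{masking pair} of $\Lang$ consists of two non-empty, non-tautological clauses $\pi,\eta\in\Lang$ without a common atom such that $\pi\lor\eta\notin\Lang$.
\end{definition}

\begin{proposition}\label{prop:fragments}
A fragment either has a masking pair, or consists of all constant formulas, all monotone formulas, all antimonotone formulas, or all formulas. It is closed under disjunction exactly in these four cases.
\end{proposition}
\begin{proof}
If some formula of $\Lang$ is not antimonotone, substituting constants for all but one of its atoms gives a positive literal. By renaming, $\Lang$ then contains all positive literals. Likewise, a formula that is not monotone gives all negative literals. Hence every formula of $\Lang$ is a conjunction of clauses whose literals lie in $\Lang$. If all such clauses lie in $\Lang$, we are in one of the four cases, and $\Lang$ is closed under disjunction. Otherwise a shortest missing clause has at least two literals, on distinct atoms. Splitting off one literal gives a masking pair.
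\end{proof}

\begin{proposition}\label{prop:mask}
Let $\pi,\eta$ be a masking pair whose atoms lie in $\Sigma$. Every non-tautological $\alpha\in\Lang_\Sigma$ has a countermodel that satisfies $\pi\lor\eta$.
\end{proposition}
\begin{proof}
Suppose not, and let $x$ be a countermodel of $\alpha$. Substitute in $\alpha$ the truth values of $x$ for all atoms outside $\pi\lor\eta$. The result lies in $\Lang$, and it is false exactly under the unique assignment that falsifies $\pi\lor\eta$. Thus $\pi\lor\eta\in\Lang$, a contradiction.
\end{proof}

So as long as the worlds of $\neg\pi\land\neg\eta$ lie above all others, no contraction selects any of them. A contraction by $\pi$ may move them down, and a subsequent contraction by $\eta$ can then show which of them comes first.

\section{Postulates for Iterated Contraction}
\label{sec:contraction}

\subsection{Fragments with Disjunction}

We begin with the easier direction. It uses epistemic entrenchment \cite{GM} and a variant of Spohn's shifting of ranks \cite{Spohn}.

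\begin{proposition}\label{prop:positive}
If $\Lang$ is closed under disjunction, every two-step $\div$-representable behaviour $B$ is $\div$-representable.
\end{proposition}
\begin{proof}
Say that a total preorder $\leq$ \emph{fits} $\sigma$ if $B(\sigma)=\Th(\min(\Omega,\leq))$ and $B(\sigma\beta)=\Th(\min(\Omega,\leq)\cup\min(\Mod{\neg\beta},\leq))$ for all $\beta$. For a function $\kappa\colon\Omega\to\mathbb{R}$ inducing $\leq$, let $\kappa[\beta]$ be its minimum on $\Mod{\neg\beta}$, with $\kappa[\top]=\infty$. The \emph{entrenchment} of $\leq$ is the relation $\kappa[\beta]<\kappa[\gamma]$ on $\Lang_\Sigma$.

If $\leq$ fits $\sigma$, then $\kappa[\beta]<\kappa[\gamma]$ holds iff $\beta\land\gamma\not\equiv\top$ and $\gamma\in B(\sigma(\beta\land\gamma))$. So all preorders that fit $\sigma$ have the same entrenchment. Conversely, every preorder with this entrenchment fits $\sigma$. Indeed, $\gamma$ holds throughout $\min(\Omega,\leq)$ iff $\kappa[\bot]<\kappa[\gamma]$, and for $\beta\not\equiv\top$ it holds throughout $\min(\Mod{\neg\beta},\leq)$ iff $\kappa[\beta]<\kappa[\beta\lor\gamma]$.

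We choose preorders $\leq_\sigma$ fitting $\sigma$ by induction. For $\varepsilon$ one exists by assumption. Let $\leq_\sigma$ and $\alpha$ be given, and put $U=\Mod{\neg\alpha}$. By assumption there are $\preceq$ fitting $\sigma$ and $\preceq'$ fitting $\sigma\alpha$ that are related by ($\div$1) and ($\div$2). Since $\leq_\sigma$ and $\preceq$ have the same entrenchment, they are induced by functions $\kappa$ and $\nu$ with minimum $0$ such that $\kappa[\beta]=\nu[\beta]$ for all $\beta\in\Lang_\Sigma$.

Outside $U$, the preorders $\preceq$ and $\preceq'$ agree, and so do their bottom layers. Hence $\preceq'$ is induced by some $\nu'$ with minimum $0$ that equals $\nu$ outside $U$. The pointwise minimum of $\nu$ and $\nu'$ also induces $\preceq'$. Within $U$ this follows from (P1). For $x\in U$ and $z\notin U$ it follows from (P2), by which $z\preceq' x$ implies $z\preceq x$, and $z\prec'x$ implies $z\prec x$. So we may assume $\nu'\leq\nu$. By (P1) and linear interpolation, there is a strictly increasing $f\colon\mathbb{R}\to\mathbb{R}$ with $f(t)\leq t$ for all $t$ and $\nu'=f\circ\nu$ on $U$. Put $f(\infty)=\infty$.

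Let $\kappa'$ equal $f\circ\kappa$ on $U$ and $\kappa$ elsewhere, and let $\leq_{\sigma\alpha}$ be the induced preorder. It is a $U$-promotion of $\leq_\sigma$. Condition ($\div$1) is trivial for $U=\emptyset$, and otherwise it follows from $f(\kappa[\alpha])=f(\nu[\alpha])=0$. Finally, for $\beta\in\Lang_\Sigma$ we have $\alpha\lor\beta\in\Lang_\Sigma$, and therefore
\[
\kappa'[\beta]=\min\{\kappa[\beta],f(\kappa[\alpha\lor\beta])\}
=\min\{\nu[\beta],f(\nu[\alpha\lor\beta])\}=\nu'[\beta].
\]
Thus $\leq_{\sigma\alpha}$ has the entrenchment of $\preceq'$ and fits $\sigma\alpha$. In particular (F) holds.
\end{proof}

\subsection{Hiding an Order in a Behaviour}
\label{sec:hiding}

Let $\pi,\eta$ be a masking pair of $\Lang$, and let $\Sigma$ consist of their atoms and some further atoms. For each further atom fix a literal on it that lies in $\Lang$; one is obtained from $\eta$ by substitution. Divide these literals into \emph{counters} and \emph{address literals}.

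Fix a world $e$ that satisfies $\pi$, $\eta$ and all these literals. For a counter $d$, let $e_d$ be $e$ with the atom of $d$ flipped. Let $e_\pi$ falsify $\pi$ and agree with $e$ outside the atoms of $\pi$. Put
\[
D=\{e_d\mid d\text{ a counter}\},\qquad H=\Mod{\neg\pi\land\neg\eta},\qquad
Z=\Omega\setminus(\{e,e_\pi\}\cup D\cup H).
\]
Let $X\subseteq H$ be a non-empty set of worlds that satisfy all counters.

\begin{definition}[Test Tree]
A \emph{test tree} is a finite, non-empty, prefix-closed set $T$ of histories with a label $x_\lambda\in X$ at each leaf $\lambda$. Every input in $T$ is the conjunction of one counter and zero or more address literals, and no counter occurs twice in a history.

A \emph{solution} for a set $S$ of leaves is a family of linear orders $<_\tau$ on $X$, for $\tau\in T$, such that $<_{\tau\alpha}$ is an $(X\cap\Mod{\neg\alpha})$-promotion of $<_\tau$ whenever $\tau\alpha\in T$, and $x_\lambda$ is least in $<_\lambda$ for every $\lambda\in S$.
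\end{definition}

We associate a behaviour $B_T$ with $T$, whether or not $T$ has a solution. It is given by $B_T(\sigma)=\Th(\min(\Omega,\sqsubseteq_\sigma))$ for the following auxiliary preorders. For $\tau\in T$ let $D_\tau$ consist of the $e_d$ such that $d$ occurs in $\tau$, and consider the layers
\begin{equation}\label{eq:before}
\{e\}\cup D_\tau\ \sqsubset\ D\setminus D_\tau\ \sqsubset\ \{e_\pi\}\ \sqsubset\ Z\ \sqsubset\ H.
\end{equation}
The initial preorder $\sqsubseteq_\varepsilon$ is \eqref{eq:before} for $\tau=\varepsilon$. An idle input changes nothing. An effective input is processed by natural contraction, with one exception: if the effective inputs so far form a leaf $\lambda$ and the new input is $\pi$, the new preorder is
\begin{equation}\label{eq:after}
\{e,e_\pi\}\cup D_\lambda\ \sqsubset\ D\setminus D_\lambda\ \sqsubset\ Z\cap\Mod{\neg\pi}\ \sqsubset\ \{x_\lambda\}\ \sqsubset\ Z\cap\Mod{\pi}\ \sqsubset\ H\setminus\{x_\lambda\}.
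\end{equation}
We say that a history \emph{tests} $\lambda$ if its sequence of effective inputs begins with $\lambda\pi$.

Along $T$, an input with counter $d$ is effective, and its only minimal countermodel is $e_d$. So $\sqsubseteq_\tau$ is \eqref{eq:before} for every $\tau\in T$. At a leaf, $\pi$ is effective, and its only minimal countermodel is $e_\pi$. Hence the auxiliary preorders satisfy ($\div$1) at every step. The behaviour $B_T$ is inert by construction. The minimal countermodels of $\eta$ form the set $\Mod{\pi\land\neg\eta}$ in \eqref{eq:before} and the set $\{x_\lambda\}$ in \eqref{eq:after}. Thus
\begin{align}
B_T(\lambda\eta)&=\Th(\{e\}\cup D_\lambda\cup\Mod{\pi\land\neg\eta}),\label{eq:obs1}\\
B_T(\lambda\pi\eta)&=\Th(\{e,e_\pi,x_\lambda\}\cup D_\lambda).\label{eq:obs2}
\end{align}

\begin{proposition}\label{prop:embedding}
If a set $S$ of leaves has a solution, then some inert $\div$-representable behaviour agrees with $B_T$ on all histories that test no leaf outside $S$.
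\end{proposition}
\begin{proof}
Relabel each leaf $\lambda\notin S$ with the least element of $<_\lambda$. The label of a leaf is used only on histories that test it, so the behaviour is unchanged on the histories in question. It therefore suffices to show that $B_T$ is $\div$-representable when $S$ is the set of all leaves.

Let the \emph{upper part} at $\sigma$ be $H\setminus\{x_\lambda\}$ if $\sigma$ tests a leaf $\lambda$, and $H$ otherwise. By Proposition~\ref{prop:mask} and induction on $\sigma$, the upper part lies strictly above all other worlds in $\sqsubseteq_\sigma$ and contains no minimal countermodel of any input.

Let $\tau$ be the longest prefix of the effective inputs of $\sigma$ that lies in $T$. Obtain $\leq_\sigma$ from $\sqsubseteq_\sigma$ by refining the upper part: first come its worlds in $X$, ordered by $<_\tau$, and then comes $H\setminus X$ as one layer. This changes neither the bottom layer nor the minimal countermodels of any input, so (F) and ($\div$1) hold.

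It remains to check ($\div$2). An idle step changes nothing. An effective step with input $\alpha$ that is not exceptional is a natural contraction below the upper part. On the upper part it is either the identity or the promotion from $<_\tau$ to $<_{\tau\alpha}$, with $H\setminus X$ staying on top. Comparisons between the two parts do not change. So the step is a $\Mod{\neg\alpha}$-promotion.

For the exceptional step, recall that $x_\lambda$ is least in $<_\lambda$. Both before and after this step, the countermodels of $\pi$ are ordered as
\[
\{e_\pi\}\ <\ Z\cap\Mod{\neg\pi}\ <\ (X,<_\lambda)\ <\ H\setminus X,
\]
and the models of $\pi$ as $\{e\}\cup D_\lambda<D\setminus D_\lambda<Z\cap\Mod{\pi}$. This is (P1). Comparing \eqref{eq:before} with \eqref{eq:after} shows that every changed comparison changes in favour of a countermodel of $\pi$, which is (P2).
\end{proof}

\subsection{Fragments without Disjunction}

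\begin{proposition}\label{prop:negative}
Let $\Lang$ have a masking pair, and let $k\geq1$. There is an inert behaviour $B$ that is not weakly representable, but agrees on every set $N_k(\sigma_1,\dots,\sigma_k)$ with some inert $\div$-representable behaviour.
\end{proposition}
\begin{proof}
Let $i$ range over the integers modulo $k+1$. Take address literals $y_i$ and counters $d_{i,1},\dots,d_{i,k}$. Let $x_i$ be the world in $H$ that falsifies $y_i$ and satisfies all other address literals and all counters, and let $X$ consist of these worlds. Let $T$ have the $k+1$ leaves
\[
\lambda_i=(d_{i,1}\land y_i\land y_{i+1})\ \dots\ (d_{i,k}\land y_i\land y_{i+1}),
\]
where $\lambda_i$ is labelled with $x_i$. Put $B=B_T$.

\smallskip
\textbf{Part I:} We show local agreement. Let $\sigma_1,\dots,\sigma_k$ be given. Suppose that $\rho\tau$ tests $\lambda_i$, where $\rho$ is a prefix of $\sigma_j$ and $|\tau|\leq k$. Then $\rho\tau$ has at least $k+1$ effective inputs, so the first of them lies in $\rho$. It is the first effective input of $\sigma_j$, and it determines $i$. Hence some leaf $\lambda_l$ is tested by no history in $N_k(\sigma_1,\dots,\sigma_k)$.

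At the root, order $X$ by $x_{l+1}<x_{l+2}<\dots<x_l$. At each step in $T$, move the countermodels of the input in front of the other worlds of $X$, keeping the order within both groups. Along $\lambda_i$ these countermodels are $x_i$ and $x_{i+1}$, and for $i\neq l$ the world $x_i$ precedes $x_{i+1}$. This is a solution for all leaves except $\lambda_l$, and Proposition~\ref{prop:embedding} applies.

\smallskip
\textbf{Part II:} Suppose that preorders $\leq_\sigma$ satisfy (W1) and (W2) for $B$. Fix $i$, and write $\leq$ for $\leq_{\lambda_i}$ and $\leq'$ for $\leq_{\lambda_i\pi}$. At every prefix of $\lambda_i\pi$, the belief set contains $\eta$ and all address literals. In particular, along this history (W2) applies to all countermodels of $\eta$. From (W1) we obtain three facts.
\begin{enumerate}[(i)]
\item By \eqref{eq:obs1}, $y_{i+1}\notin B(\lambda_i\eta)$. So some $z\in\min(\Mod{\neg\eta},\leq)$ falsifies $y_{i+1}$.
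\item By \eqref{eq:obs2}, $y_i\notin B(\lambda_i\pi\eta)$. So some $v_i\in\min(\Mod{\neg\eta},\leq')$ falsifies $y_i$.
\item By \eqref{eq:obs2}, $y_{i+1}\in B(\lambda_i\pi\eta)$. So $v_i<'w$ for every model $w$ of $\neg\eta\land\neg y_{i+1}$.
\end{enumerate}
Thus $z\leq v_i$ and $v_i<'z$. By (P1) and (P2), this reversal is possible only if $v_i$ falsifies $\pi$. We conclude that $v_i\models\neg\pi\land\neg\eta\land\neg y_i$ for every $i$.

Now (iii) gives $v_i<_{\lambda_i\pi}v_{i+1}$. Both worlds falsify every input of $\lambda_i\pi$, so (P1) carries this comparison back to the root. Hence $v_i<_\varepsilon v_{i+1}$ for all $i$ modulo $k+1$, which is impossible.
\end{proof}

\subsection{Dichotomy Theorem for Iterated Contraction}

\begin{theorem}[Dichotomy for Contraction]\label{thm:contraction}
For every fragment $\Lang$ the following statements are equivalent:
\begin{enumerate}[(a)]
\item $\Lang$ is closed under disjunction.
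\item Every two-step $\div$-representable behaviour is $\div$-representable.
\item The class of $\div$-representable behaviours is local.
\item Some local class contains all inert $\div$-representable behaviours and contains only weakly representable behaviours.
\end{enumerate}
If $\Lang$ contains all literals, these statements hold if and only if $\Lang$ is full classical logic.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:positive} shows that (a) implies (b). We noted in Section~\ref{sec:local} that (b) implies (c), and (c) trivially implies (d). If (a) fails, $\Lang$ has a masking pair by Proposition~\ref{prop:fragments}. A $k$-local class that contains all inert $\div$-representable behaviours then contains the behaviour of Proposition~\ref{prop:negative}, so (d) fails. The last sentence follows from Proposition~\ref{prop:fragments}.
\end{proof}

By (d), the impossibility persists if the bottom layer is closed after each step, and also if idle inputs are required to have no effect.

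\section{Postulates for Iterated Revision}
\label{sec:revision}

In this section $\Lang$ contains all literals, so every single world is definable. We write a definable set in place of the input that defines it, and we identify a world with the set of its true atoms. The symbol $\oplus$ denotes exclusive or.

\subsection{Masked Comparisons}

Revision can select any world, so single worlds cannot be masked. The comparison between two worlds can be masked, if every input that admits both also admits a more plausible third.

\begin{proposition}\label{prop:pairs}
Suppose that $b\oplus c\notin\Lang$ or $b\leftrightarrow c\notin\Lang$, and let $m\geq3$. Over some signature there are distinct worlds $x_1,\dots,x_m$, forming a set $X$, worlds $w_1,\dots,w_m\notin X$, forming a set $W$, and worlds $w'_1,\dots,w'_m\notin X\cup W$ such that, with indices modulo $m$:
\begin{enumerate}[(a)]
\item $\{x_i,w_i\}$, $\{w_i,x_{i+1}\}$ and $\{w_i,w_i'\}$ are definable;
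\item for $i\neq j$, $\Cl(\{x_i,x_j\})$ contains a world outside $X\cup W$.
\end{enumerate}
\end{proposition}
\begin{proof}
Two worlds that differ in one atom form a set definable by literals. In both cases below we reserve an extra atom, false in all $x_i$ and $w_i$, and obtain $w_i'$ from $w_i$ by making it true.

\textbf{Case 1:} $b\oplus c\notin\Lang$. Over the signature $\{b,c\}$, the closure of $\{\{b\},\{c\}\}$ contains $\emptyset$ or $\{b,c\}$. The claim is invariant under exchanging the two truth values of all atoms, so assume the former. With atoms $1,\dots,m$, put $x_i=\{i\}$ and $w_i=\{i,i+1\}$. Then (a) holds. If $\alpha\in\Lang_\Sigma$ is true at $x_i$ and $x_j$, substituting $\bot$ for all atoms except $i$ and $j$ shows that it is true at $\emptyset$. This gives (b).

\textbf{Case 2:} $b\oplus c\in\Lang$ and $b\leftrightarrow c\notin\Lang$. The closure of $\{\emptyset,\{b,c\}\}$ contains $\{b\}$ or $\{c\}$, and by renaming it contains both. With atoms $0,\dots,2m$, put $x_i=\{1,\dots,2i\}$ and $w_i=\{0\}$ for $1\leq i\leq m$. The set $\{x_i,\{0\}\}$ is defined by requiring that atom $0$ differs from each of $1,\dots,2i$ and that all other atoms are false. This gives (a). For $i<j$, substitute $\top$ for $1,\dots,2i$, $b$ for $2i+1$, $c$ for $2i+2,\dots,2j$, and $\bot$ for the rest. This shows that $\{1,\dots,2i+1\}\in\Cl(\{x_i,x_j\})$, which gives (b).
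\end{proof}

\subsection{Dichotomy Theorem for Iterated Revision}

\begin{theorem}[Dichotomy for Revision]\label{thm:revision}
For every fragment $\Lang$ that contains all literals the following statements are equivalent:
\begin{enumerate}[(a)]
\item $\Lang$ contains $b\leftrightarrow c$ and $b\oplus c$.
\item Every two-step $*$-representable behaviour is $*$-representable.
\item The class of $*$-representable behaviours is local.
\item Some local class contains all behaviours that are $*$-representable by linear orders and contains only $*$-representable behaviours.
\end{enumerate}
\end{theorem}
\begin{proof}
As before, (b) implies (c), and (c) implies (d).

\smallskip
\textbf{Part I:} We show that (a) implies (b), by the usual argument with two-world inputs \cite{DP}. Under (a), every set $\{x,z\}$ is definable: use literals for the atoms on which $x$ and $z$ agree, and $\leftrightarrow$ and $\oplus$ between the others. The belief set after the input $\{x,z\}$ tells how $x$ and $z$ were ordered before it. So at most one total preorder $\leq_\sigma$ satisfies $B(\sigma\beta)=\Th(\min(\Mod{\beta},\leq_\sigma))$ for all $\beta$. Two-step representability at $\sigma$ supplies such preorders for $\sigma$ and for every $\sigma\alpha$, satisfying (F), ($*$1) and ($*$2). By uniqueness they form a single representation.

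\smallskip
\textbf{Part II:} Suppose that (a) fails, and let $k\geq1$. Apply Proposition~\ref{prop:pairs} with $m=k+2$, and consider the histories
\[
\mu_i=\{x_{i+2}\}\,\{x_{i+3}\}\dots\{x_{i+m-1}\}\,\{w_i,w_i'\}.
\]
They have length $k+1$ and pairwise different first inputs.

For a linear order $L$ on $X$ we define a behaviour $B^L$ by linear orders. The initial order lists $\Omega\setminus(X\cup W)$ in a fixed way, then $X$ according to $L$, and then $W$ in a fixed way. Every step is a natural revision, except the last step of each $\mu_i$. Just before that step, $x_i$ and $x_{i+1}$ are adjacent, $w_i'$ lies below them and $w_i$ lies above them. The step moves $w_i'$ to the front and places $w_i$ between $x_i$ and $x_{i+1}$. It satisfies ($*$1) and ($*$2), so $B^L$ is $*$-representable by linear orders.

Consider a history that has no $\mu_i$ as a prefix. We claim that its order consists of a list $P$ containing $\Omega\setminus(X\cup W)$, then $X\setminus P$ ordered by $L$, and then $W\setminus P$ in the fixed order, where $P$ does not depend on $L$. This is true initially. If the next input has a model in $P$, its least model does not depend on $L$. Otherwise it has at most one model in $X$, by Proposition~\ref{prop:pairs}(b), and again its least model does not depend on $L$. Natural revision puts this model at the front of $P$, which proves the claim.

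So all $B^L$ agree on these histories. At $\mu_i$ and its extensions, the order depends on $L$ only through the comparison of $x_i$ with $x_{i+1}$. Define $B$ to be the common value on the former histories. On $\mu_i$ and its extensions, let $B$ equal $B^L$ for any $L$ in which $x_i$ precedes $x_{i+1}$.

If $N_k(\sigma_1,\dots,\sigma_k)$ contains a history with prefix $\mu_i$, then some $\sigma_j$ begins with $\{x_{i+2}\}$. Hence there is an index $l$ for which it contains none. On this set, $B$ agrees with $B^L$ for the order $x_{l+1}<x_{l+2}<\dots<x_l$. So $B$ belongs to every $k$-local class that contains all $B^L$.

However, $B(\mu_i\{x_i,w_i\})=\Th(\{x_i\})$ and $B(\mu_i\{w_i,x_{i+1}\})=\Th(\{w_i\})$. Any representation of $B$ therefore has $x_i<_{\mu_i}w_i<_{\mu_i}x_{i+1}$. Neither $x_i$ nor $x_{i+1}$ satisfies an input of $\mu_i$, so (P1) gives $x_i<_\varepsilon x_{i+1}$ for all $i$ modulo $m$. This is impossible. Since $k$ was arbitrary, (d) fails.
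\end{proof}

Under a linear order, the minimal models of every input form a definable set. By (d), the impossibility therefore persists if only the Horn compliant preorders of \cite{DelP} are admitted.

\subsection{Transfer between Revision and Contraction}

The Levi and Harper identities replace each change of one kind by a change of the other kind. The two dichotomies limit every reduction of this form. A \emph{translation with delay $r\geq1$} consists of the following data for each signature $\Sigma$:
\begin{itemize}
\item a signature $\Sigma'$ and, for every revision history $\sigma$ over $\Sigma'$, a contraction history $\widehat{\sigma}$ over $\Sigma$, where $\widehat{\sigma\alpha}$ extends $\widehat{\sigma}$ by at most $r$ inputs;
\item a map $B\mapsto B^*$ from contraction behaviours over $\Sigma$ to revision behaviours over $\Sigma'$, where $B^*(\sigma)$ depends only on the values $B(\rho\tau)$ with $\rho$ a prefix of $\widehat{\sigma}$ and $|\tau|\leq r$.
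\end{itemize}

\begin{corollary}\label{cor:transfer}
Let $\Lang$ be Krom logic, affine logic or $j$-CNF for a fixed $j\geq3$. For no $r$ is there a translation with delay $r$ under which, for all $B$, the behaviour $B$ is $\div$-representable exactly if $B^*$ is $*$-representable.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:revision}, $B^*$ is $*$-representable iff it is two-step $*$-representable. The two-step condition at $\sigma$ depends only on the values of $B$ on $N_{3r}(\widehat{\sigma},\dots,\widehat{\sigma})$. The $\div$-representable behaviours would thus form a local class, contrary to Theorem~\ref{thm:contraction}.
\end{proof}

\section{The Complexity of Representability}
\label{sec:complexity}

Theorem~\ref{thm:contraction} leaves room for non-local criteria. The obvious candidate is to collect the comparisons that a behaviour reveals, carry them along histories, and forbid cycles. This would detect the behaviour of Proposition~\ref{prop:negative}. We show that in general the hidden constraints are much harder.

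Let $\Lang$ be Horn, Krom or classical logic, with formulas written as conjunctions of clauses of the respective kind. An instance of $\mathrm{Rep}(\Lang)$ consists of a signature, a number $N\geq2$ in unary, and a Boolean circuit. The circuit takes a history $\sigma$ of at most $N$ inputs with at most $N$ clauses each, together with a clause $\gamma$ of $\Lang$, and it returns one bit. The question is whether there is a $\div$-representable $B$ such that the circuit returns $1$ exactly when $\gamma\in B(\sigma)$.

We use the NEXP-completeness of \textsc{Succinct 3Sat} \cite{PY,Papadimitriou}. Here a circuit maps each $c\in\{0,1\}^n$ to a clause of three literals over variables named by strings in $\{0,1\}^n$, and one asks whether the conjunction $F$ of these clauses is satisfiable. We may assume that the three variables of each clause are distinct. To achieve this, use one copy of every variable for each position, and tie the copies by implications, each padded with a fresh variable in both signs.

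\begin{theorem}\label{thm:nexp}
The problem $\mathrm{Rep}(\Lang)$ is NEXP-complete for Horn logic and for Krom logic. For classical logic it belongs to the polynomial hierarchy.
\end{theorem}
\begin{proof}
\textbf{Part I:} We show the upper bounds. Exponentially many histories lie within the bounds. Guess a total preorder for each, the same one for equivalent histories, and check ($\div$1), ($\div$2) and the answers of the circuit. Natural contraction extends a successful guess to all histories. So the problem is in NEXP.

In classical logic, let $\neg x$ be the clause that is false only at the world $x$. In any representation, $x\leq_\sigma z$ holds iff $\neg x\notin B(\sigma(\neg x\land\neg z))$. For $|\sigma|<N$ the circuit thus computes the only candidate for $\leq_\sigma$. We must check that the candidates are total preorders, agree on equivalent histories, satisfy ($\div$1) and ($\div$2), and yield the given answers. For histories of length $N$ the answers are determined by ($\div$1), and the last step can be completed by natural contraction. Each check has a fixed number of quantifiers over objects of polynomial size.

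\smallskip
\textbf{Part II:} We describe the reduction. The clauses $\pi=g$ and $\eta=\neg q\lor h$ form a masking pair for both Horn and Krom logic. We apply Section~\ref{sec:hiding} with $q$ false at $e$, taking atoms as counters and address literals.

Write a literal of $F$ as a string $u\in\{0,1\}^{n+1}$ whose last bit is the sign, and let $\overline{u}$ be the complementary literal. Take address atoms $y_{i,b}$ for $1\leq i\leq n+1$ and $b\in\{0,1\}$. Let $x_u\in H$ falsify the atoms $y_{i,u_i}$ and satisfy all other address atoms and all counters. Let $X$ be the set of all $x_u$.

The $t$-th input of a history in $T$ has one of three counters $d_{t,0},d_{t,1},d_{t,2}$. Let $u^0,u^1,u^2$ be the literals of clause $c$, with superscripts modulo $3$. Let $j\leq n$ be the first position at which their variable names are not all equal. Exactly two of the names agree at $j$; let $l\leq n$ be the first position at which these two differ. The histories for $c$ have three phases.
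\begin{enumerate}[1.]
\item The first $n$ inputs are $d_{1,c_1},\dots,d_{n,c_n}$.
\item The next four inputs have counters $d_{t,0}$ and address parts $y_{l,0}$, $y_{l,1}$, $y_{j,0}$, $y_{j,1}$. Call the history so far $\tau_c$.
\item For each $r\in\{0,1,2\}$ a branch of $(n+1)^2$ inputs with counters $d_{t,r}$ leaves $\tau_c$. With $u=u^r$ and $v=\overline{u^{r+1}}$, its address parts are the formulas $y_{i,u_i}\land y_{i',v_{i'}}$ for all pairs $(i,i')$ in lexicographic order. Its leaf is labelled with $x_u$.
\end{enumerate}
Let $N$ be the depth of $T$ plus two.

We claim that $\gamma\in B_T(\sigma)$ can be decided in polynomial time. Process the inputs in turn, keeping the bottom layer as a formula in disjunctive normal form (DNF). Whether a DNF entails a conjunction of clauses is decidable in polynomial time, so idle inputs can be recognised. The position in $T$ can be followed because equivalence of Horn or Krom formulas is decidable in polynomial time. An effective input $\alpha$ has no countermodel in the bottom layer. Its minimal countermodels therefore form the first non-empty intersection of $\Mod{\neg\alpha}$ with a set from the list
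\[
D,\ \{e_\pi\},\ \Mod{\pi\lor\eta}
\qquad\text{or, once a leaf $\lambda$ has been tested,}\qquad
D,\ \Mod{\neg\pi\land\eta},\ \{x_\lambda\},\ \Mod{\pi}.
\]
These sets and $\neg\alpha$ have DNFs of polynomial size, so each step adds a DNF of polynomial size to the bottom layer. This proves the claim. Hence a circuit for the table of $B_T$ can be built in polynomial time.

\smallskip
\textbf{Part III:} Suppose that $F$ is satisfiable. By Proposition~\ref{prop:embedding}, it suffices to give a solution for all leaves. At the root, choose a linear order with $x_u<x_{\overline{u}}$ for every literal $u$ that is true under a satisfying assignment. Keep this order in phase~1.

For a clause $c$, consider the six worlds $x_{u^r}$ and $x_{\overline{u^r}}$. The three root comparisons between complementary literals and the three requirements
\begin{equation}\label{eq:clause}
x_{u^r}<x_{\overline{u^{r+1}}}\qquad(r=0,1,2)
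\end{equation}
orient the edges of a hexagon. They form a directed cycle only if all three literals are false. So some linear order on the six worlds extends them.

Phase~2 can produce this order on the six worlds. Indeed, a $U$-promotion followed by an $(X\setminus U)$-promotion can produce any interleaving of the two parts: the first step puts all of $U$ in front, after which (P2) places no constraint on the second. The two steps for position $l$ interleave the worlds of two variables as required. The two steps for position $j$ then merge these four worlds with those of the third variable. So \eqref{eq:clause} holds at $\tau_c$.

In phase~3, move the countermodels to the front at every step, keeping the order within both groups. The worlds $x_u$ and $x_v$ falsify all inputs of their branch, so $x_u$ stays ahead of $x_v$. Any other $x_w$ satisfies the input for a pair $(i,i')$ with $w_i\neq u_i$ and $w_{i'}\neq v_{i'}$, and it lies behind both from then on. So $x_u$ is least at the leaf.

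\smallskip
\textbf{Part IV:} Suppose that a $\div$-representable behaviour, with preorders $\leq_\sigma$, agrees with the table of $B_T$. Let $\lambda$ be the leaf for $c$ and $r$, with $u$ and $v$ as in phase~3. For every literal $\ell$ true at $x_u$, the clause $\neg q\lor\ell$ is both Horn and Krom, and it belongs to $B_T(\lambda\pi\eta)$ by \eqref{eq:obs2}. Every countermodel of $\eta$ satisfies $q$. Hence $\min(\Mod{\neg\eta},\leq_{\lambda\pi})=\{x_u\}$, and in particular $x_u<_{\lambda\pi}x_v$. Both worlds falsify $\pi$ and all inputs of phase~3 on this branch. By (P1), \eqref{eq:clause} holds at $\tau_c$.

Make a variable with positive literal $u$ true iff $x_u<_\varepsilon x_{\overline{u}}$. Then $x_{\overline{u}}\leq_\varepsilon x_u$ for every false literal $u$. No input of phases~1 and~2 separates $x_u$ from $x_{\overline{u}}$, so this comparison also holds at $\tau_c$. If all literals of $c$ were false, we would have
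\[
x_{\overline{u^0}}\leq x_{u^0}<x_{\overline{u^1}}\leq x_{u^1}<x_{\overline{u^2}}\leq x_{u^2}<x_{\overline{u^0}}
\]
at $\tau_c$, which is impossible. So $F$ is satisfiable.
\end{proof}

The table described by the circuit has exponential size. Unless $\mathrm{EXP}=\mathrm{NEXP}$, no test that runs in time polynomial in this table decides representability in Horn or Krom logic. This includes every cycle test on a graph of comparisons computed from the table in polynomial time.

\section{Conclusion and Future Work}
\label{sec:conclusion}

We have determined how far the representation theorems for iterated change extend within propositional fragments. For contraction, local postulates suffice exactly when disjunction is available. Rewriting the postulates of \cite{KPP,SKB} with fewer disjunctions therefore cannot give a characterisation in Horn, Krom or affine logic, and neither can adding a local scheme. For revision in fragments with all literals, local postulates suffice exactly when all pairs of worlds are definable. In both cases there is no intermediate situation: either two steps are enough, or no finite order is.

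The results concern postulates about the beliefs produced by a single operator, with an order that is uniform over all finite signatures. Postulates that refer to the identity of epistemic states, or to a second operator as in \cite{CGMW}, are not covered. It remains open whether similar dichotomies hold for formalisms that are not fragments in our sense, such as logic programs and description logics. The complexity of representability for affine contraction and for Horn revision is open as well.

\end{document}
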